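# Beyond a Single Neuron: An Approximation Scheme for Agnostic Learning of Positive ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels rarely come from the model being fitted, so a learning algorithm should compete with the best model in its class. We study this requirement for one-hidden-layer ReLU networks with nonnegative output weights and no biases: given Gaussian inputs in $\mathbb R^d$ and arbitrary labels with bounded fourth moment, how close can an efficient algorithm get to the optimal squared loss OPT? We show that loss $(1+\delta)\mathrm{OPT}+\epsilon$ can be reached in time $(d/\epsilon)^{O(\delta^{-2/3})}$, with no restriction on the width, norm, separation or conditioning of the network. The learner is improper and uses only correlational statistical queries. Among such algorithms, the exponent $\delta^{-2/3}$ is optimal even for a single neuron.

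## 1 Introduction

Sums of ReLUs under Gaussian inputs are a standard test case for the theory of learning neural networks. Polynomial-time algorithms without conditioning assumptions were found only recently (Diakonikolas et al., 2026; Zheng, 2026). This paper is about the agnostic version of the problem, where the labels need not be generated by any network.

Let $\sigma(z)=\max(z,0)$, and let $\mathcal F$ be the class of *positive networks* of arbitrary finite width,
$$f(x)=\sum_i a_i\,\sigma(\langle v_i,x\rangle),\qquad a_i\ge0,\quad \|v_i\|=1 .$$
We receive independent samples $(x,y)$ with $x\sim N(0,I_d)$. We want a hypothesis $h$ such that
$$\mathbb E(y-h(x))^2\le(1+\delta)\,\mathrm{OPT}+\epsilon,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}\mathbb E(y-f(x))^2. \tag{1}$$

For one neuron, the picture has been understood since 2020. There is strong evidence that $\delta=0$ is impossible in polynomial time (Goel et al., 2019, 2020). On the other hand, there is a *polynomial-time approximation scheme*, meaning a polynomial-time algorithm for every fixed $\delta>0$ (Diakonikolas et al., 2020a). To our knowledge, no such scheme was known for networks. We ask whether one exists, and how much more it has to cost.

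We give an algorithm that achieves (1) in time $(d/\epsilon)^{O(\delta^{-2/3})}$. In particular, loss $2\,\mathrm{OPT}+\epsilon$ is attainable in time $\mathrm{poly}(d/\epsilon)$ at every width. In the query model that our algorithm belongs to, one neuron already costs $d^{\Omega(\delta^{-2/3})}$. Passing from one neuron to arbitrarily many therefore changes the exponent by at most a constant factor.

The main new ingredient is an inequality about the Hermite expansion of a positive network. We grade tensors by the number of times they depart from the subspaces learned so far. For *every* choice of these subspaces, the energy with at least $m$ departures is $O(m^{-3/2})$ times the energy with exactly two. The latter can be measured in polynomial time. Label noise can only hide a part of the network by paying to cancel this measurable part.

### 1.1 Related work

**Positive networks.** Early guarantees assumed well-conditioned weights (e.g., Ge et al., 2018). For width $k$, Diakonikolas et al. (2020b) removed this assumption in time $\mathrm{poly}(d/\epsilon)+(k/\epsilon)^{O(k^2)}$, tolerating a small amount of adversarial error. They also proved a $d^{\Omega(k)}$ correlational lower bound for signed output weights. Diakonikolas and Kane (2020, 2024) obtained quasi-polynomial time, and then time $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\epsilon)}$. Diakonikolas et al. (2026) and Zheng (2026) reached polynomial time. With exact labels, a constant number of negative weights can also be handled (arXiv:2612.46329).

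Zheng (2026) is the closest work, since it includes an agnostic guarantee and outputs a positive network. Our hypothesis is improper, and we claim no priority for agnostic learning as such. Our contribution is a ratio arbitrarily close to one, at unrestricted width, with the optimal exponent.

**A single neuron.** The scheme of Diakonikolas et al. (2020a) has running time $d^{\mathrm{poly}(1/\delta)}$ in the dimension, and also covers subgaussian inputs. Statistical query lower bounds were proved by Goel et al. (2020) and Diakonikolas et al. (2021). Our lower bound applies their standard argument and is included to identify the exponent.

**Implicit tensors.** Nested subspaces underlie the tensor-train SVD (Oseledets, 2011). Li and Liu (2022) and Diakonikolas and Kane (2024) used them to estimate high-order moments, together with randomized estimators of Hermite tensors. Lemmas 3 and 4 below are versions of these tools. Related tools appear in recent work on mixed regression (arXiv:2612.50967) and self-selection (Zhou, 2026).

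**Finding components.** Isolating a component by conditioning on a favorable Gaussian contraction goes back at least to Barak et al. (2015). Wang et al. (2020) add random components that correlate with a residual tensor, bound the success probability by anti-concentration, and charge each success to a bounded objective. Our inner loop has the same pattern. Finding a product vector that overlaps a given tensor is also studied in agnostic quantum tomography (Bakshi et al., 2025).

## 2 Notations

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and for the $L^2(N(0,I_d))$ norm of functions. Constants in $O(\cdot)$ are absolute. We assume $d\ge2$.

**Tensors.** Tensors are *not* assumed to be symmetric. The identity on $(\mathbb R^d)^{\otimes n}$ is $\mathrm{Id}_n$, and $\mathcal H=\bigoplus_{\ell\ge0}(\mathbb R^d)^{\otimes\ell}$. For a tensor $A$ of order $\ell$, let
$$\|A\|_\vee=\max_{\|v\|=1}|\langle A,v^{\otimes \ell}\rangle| .$$
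A *tensor train* of rank $r$ represents $A$ as $A_{i_1\dots i_\ell}=G_1(i_1)\cdots G_\ell(i_\ell)$, where the matrices have size at most $r\times r$.

**Hermite expansions.** Let $h_\ell$ be the normalized Hermite polynomials, and let
$$\mathbf h_\ell(x)=\mathbb E_{x'\sim N(0,I_d)}(x+\mathrm ix')^{\otimes\ell}/\sqrt{\ell!}.$$
The map $g\mapsto\hat g=(\mathbb E[g(x)\mathbf h_\ell(x)])_{\ell\ge0}$ is an isometry from $L^2$ into $\mathcal H$. Its adjoint is $A\mapsto\psi_A=\sum_\ell\langle A_\ell,\mathbf h_\ell\rangle$. Therefore $\psi_{\hat g}=g$ and $\|\psi_A\|\le\|A\|$.

Write $\sigma=\sum_\ell\sigma_\ell h_\ell$. Then $\sigma_0=1/\sqrt{2\pi}$, $\sigma_\ell=0$ for odd $\ell\ge3$, and $\sigma_\ell^2=\Theta(\ell^{-5/2})$ for even $\ell\ge2$. A positive network has expansion
$$\hat f_\ell=\sigma_\ell\sum_i a_iv_i^{\otimes\ell}. \tag{2}$$

## 3 Problem setup and challenges

Our only assumption on the labels is $\mathbb Ey^4\le1$, which also fixes the scale of $\epsilon$. Let $\bar y(x)=\mathbb E[y\mid x]$, and let $Y\in\mathcal H$ be its Hermite expansion. Then $\|Y\|\le1$, and every function $g$ has loss $\mathbb E(y-\bar y)^2+\|g-\bar y\|^2$.

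We count real arithmetic operations. Gaussian sampling and diagonalization of explicit symmetric matrices are polynomial-time primitives. We do not track bit complexity.

### 3.1 Challenge 0: a ratio close to one is expensive for a single neuron

A *correlational statistical query* (CSQ) of tolerance $\kappa$ is a function $q$ with $\|q\|\le1$. The answer is any number within $\kappa$ of $\mathbb E[yq(x)]$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\delta>0$, there is an $\epsilon>0$ such that, for all large $d$, any CSQ algorithm achieving (1) with probability $2/3$ needs $\exp(c\sqrt d)$ queries or a query of tolerance below $d^{-c\delta^{-2/3}}$. This holds even if OPT is taken over networks of width one.*

The proof is in Appendix A.

### 3.2 Challenge 1: the noise can erase any given degree

Polynomial regression needs degree about $\epsilon^{-2/3}$, so it is too slow when OPT is small. An alternative is to let each degree tell us where to look for the next one, but this is fragile. Deleting degree $\ell$ from a single ReLU costs the adversary $O(\ell^{-5/2})$ in squared error, while the higher degrees carry energy $\Theta(\ell^{-3/2})$. A learner that stops at the missing degree loses a factor of order $\ell$. We must use many degrees at once, without charging the same noise repeatedly.

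### 3.3 Challenge 2: a short description does not give an efficient test

Even when $A$ is a tensor train of small rank, the natural estimator of $\psi_A(x)$ can have variance exponential in the order of $A$. We need orders up to $\mathrm{poly}(1/\epsilon)$. We will replace such tensors by ones that have good estimators. The replacement cannot amplify the noise, not even by a constant factor.

## 4 Algorithms and main results

The algorithm uses one device for Challenge 1 and two for Challenge 2.

**Chains and breaks.** A *chain* is a sequence of subspaces with $V_0=\mathbb R$ and $V_j\subseteq V_{j-1}\otimes\mathbb R^d$. Let $\Pi_j$ project onto $V_j$, and put $D_j=\Pi_{j-1}\otimes \mathrm{Id}_1-\Pi_j$. Each $D_j$ is an orthogonal projection, and telescoping gives
$$\mathrm{Id}_\ell=\Pi_\ell+\sum_{j=1}^\ell D_j\otimes \mathrm{Id}_{\ell-j},\qquad\text{so}\qquad\sum_{j\ge1}\|D_jv^{\otimes j}\|^2\le1\quad\text{for unit }v. \tag{3}$$

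Think of reading the slots of a tensor from left to right. When the prefix leaves the chain, we record a *break* and start again at the next slot. Formally, on tensors of order $\ell$ define
$$P_k=\sum D_{j_1}\otimes\cdots\otimes D_{j_k}\otimes\Pi_n,\qquad P_{\ge k}=\sum D_{j_1}\otimes\cdots\otimes D_{j_k}\otimes \mathrm{Id}_n. \tag{4}$$
The sums run over $j_1,\dots,j_k\ge1$ and $n\ge0$ with total $\ell$. By (3), $P_{\ge k}=P_k+P_{\ge k+1}$, so $\sum_kP_k$ is the identity. Orthogonal projections that sum to the identity have orthogonal ranges. Thus all summands of all the $P_k$ are mutually orthogonal, and $P_k$ and $P_{\ge k}$ are orthogonal projections. They act on $\mathcal H$ order by order.

**Parameters.** Let $C_0$ be the constant in Lemma 1 below, and let $C_1$ be a large absolute constant. Set
$$m=\max\{3,\lceil (C_0/\delta)^{2/3}\rceil\},\quad L=\lceil C_1\epsilon^{-4/3}\rceil,\quad \eta=L^{-2},\quad K=L^4,$$
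$$N_0=m\big(4dL^4(L+1)\big)^m,\quad \tau=\frac{\eta}{\sqrt{N_0}},\quad s=\lceil40\ln(2/\tau)\rceil,\quad J=3s,\quad\theta=\frac{\tau}{4J+4}.$$

**Atoms.** Fix an order $\ell$, a unit vector $u$ and an integer $0\le t\le\ell$. For $M\in(u^\perp)^{\otimes t}$, define
$$\iota_{u,t}M=\binom{\ell}{t}^{-1/2}\sum_{S\subseteq[\ell],\,|S|=t}\big(M\text{ in the slots }S\text{, in order, and }u\text{ in the other slots}\big).$$
The summands are orthogonal. So $\iota_{u,t}$ is an isometry, and different values of $t$ give orthogonal ranges.

An *atom* is a unit tensor $\iota_{u,t}M$ of order at most $L$, where $t\le J$ and $M$ is a tensor train of rank at most $\theta^{-2}$. The variance needed to test an atom will depend on $t$ rather than $\ell$.

**Dictionaries.** For a list $\mathcal C$ of atoms, let $\Phi\alpha=\sum_{c\in\mathcal C}\alpha_cc$, and define operators on $\mathcal H$ by
$$R=(I+\Phi\Phi^*)^{-1},\qquad B=I-R=\Phi(I+\Phi^*\Phi)^{-1}\Phi^*.$$
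These are the residual and the fit of ridge regression on $\mathcal C$. Both preserve the order of a tensor, and $0\preceq R\preceq I$.

The subroutines Find and Chain are specified in Lemmas 2 and 3.

> **Algorithm 1**
>
> 1. Set $\mathcal C=\emptyset$ and $H^{(0)}=0$.
> 2. For epoch $k=1,\dots,K$:
>    - (a) Compute the chain $V=\mathrm{Chain}(H^{(k-1)},\eta)$.
>    - (b) Let $W$ be the range of $P_0+\dots+P_{m-1}$ in orders at most $L$. Form an orthonormal basis $\mathcal B$ of $W$ from product bases of the summands in (4).
>    - (c) Run $\mathrm{Find}(R\xi)$ for each $\xi\in\mathcal B$. If a call returns an atom, append it to $\mathcal C$, update $R$, and repeat this step.
>    - (d) Compute an estimate $\beta$ of $\Phi^*Y$ from fresh samples, and set $H^{(k)}=\Phi(I+\Phi^*\Phi)^{-1}\beta$. Abort if $\|H^{(k)}\|>2$.
> 3. Choose $k$ minimizing $\|H^{(k)}-H^{(k-1)}\|$. Output a sampled approximation $h$ of $\psi_{H^{(k-1)}}$, using Lemma 4.

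**Theorem 2.** *Let $\epsilon,\delta\in(0,1]$, $x\sim N(0,I_d)$ and $\mathbb Ey^4\le1$. Algorithm 1 uses $(d/\epsilon)^{O(\delta^{-2/3})}$ samples and time. With probability at least $0.99$, it outputs an arithmetic circuit $h$ such that*
$$\|h-\bar y\|^2\le(1+\delta)\inf_{f\in\mathcal F}\|f-\bar y\|^2+\epsilon.$$
*In particular, (1) holds. The samples can be replaced by $(d/\epsilon)^{O(\delta^{-2/3})}$ correlational statistical queries of tolerance $(d/\epsilon)^{-O(\delta^{-2/3})}$.*

The factor $1+\delta$ multiplies only the misspecification error. Mean-zero label noise is not amplified.

## 5 Summary of our techniques

Theorem 2 rests on two lemmas. Full proofs are in Appendix B. The first lemma says that two breaks control any larger number of breaks.

**Lemma 1.** *There is an absolute constant $C_0$ such that for every chain, every $f\in\mathcal F$ and every $m\ge3$,*
$$\|P_{\ge m}\hat f\|^2\le C_0\,m^{-3/2}\,\|P_2\hat f\|^2 .$$

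The second says that any tensor train that correlates with a neuron also correlates with an atom, and that we can find such an atom.

**Lemma 2.** *There is a randomized procedure Find whose input is a tensor train $A$ of order $\ell\le L$ and rank $r$, with $\|A\|\le1$. It returns either nothing or an atom $c$ with $\langle c,A\rangle\ge\theta$. If $\|A\|_\vee>\tau$, it returns an atom with probability at least $1-\zeta$. Its running time is $\mathrm{poly}(d,L,r,1/\tau)\log(2/\zeta)$.*

To see how they combine, ignore additive errors. Write $F=\hat f$ and $Y=F+\Delta$. In the selected epoch, the new fit $BY$ is close to the previous fit, and the chain was built to contain the previous fit. Step 2(c) ensures that $BF$ agrees with $F$ on $W$. So the two-break part of $F$ must have been cancelled by the noise, and $\|P_2F\|\le\|B\Delta\|$. Lemma 1 then bounds the unfitted part of the network by $\|RF\|\le\sqrt\delta\,\|B\Delta\|$. The total error is at most
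$$\|R\Delta\|+\sqrt\delta\,\|B\Delta\|\le\sqrt{1+\delta}\,\|\Delta\|.$$

### 5.1 Proof sketch for Lemma 1: counting breaks

Both sides of Lemma 1 are sums over pairs of neurons with weights $a_ia_j\ge0$. It is therefore enough to compare the two kernels one pair at a time. For unit vectors $v,w$, let
$$\varphi(z)=\sum_{j\ge1}\langle v^{\otimes j},D_jw^{\otimes j}\rangle z^j .$$
The kernel of $P_{\ge k}$ has generating function $\varphi(z)^k/(1-\langle v,w\rangle z)$. The squared ReLU coefficients are comparable to the moments of $(1-|z|)^{3/2}$. So we must compare weighted integrals of $\varphi^m$ and $\varphi^2(1-\varphi)$.

A pointwise comparison fails where $\varphi$ is close to one. However, $\varphi$ is an analytic self-map of the unit disk that fixes zero. By the Schwarz–Pick lemma, it must cross the intermediate values slowly before it gets close to one. That crossing pays for the rest of the integral.

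### 5.2 Proof sketch for Lemma 2: finding an atom

Suppose $|\langle A,v^{\otimes\ell}\rangle|>\tau$. We split the slots into $s=O(\log(1/\tau))$ blocks and contract all blocks but one against Gaussian tensors. With probability $\mathrm{poly}(\tau)$, the result has squared correlation at least $3/4$ with the power of $v$ in the remaining block.

Successive rank-one SVDs then give a vector $u$ whose line is within angle $O(\sqrt{s/\ell})$ of $v$. A multiplicative inequality shows that these SVDs do not accumulate error. At this angle, almost all of $v^{\otimes\ell}$ has at most $3s$ slots orthogonal to $u$. Projecting $A$ onto such tensors and compressing the result gives an atom.

## 6 Conclusion

Positive ReLU networks of any width admit a polynomial-time approximation scheme under Gaussian inputs, with the exponent that correlational algorithms already need for one neuron. The constant in the exponent is large, and we have not optimized it. The hypothesis is a polynomial given by a circuit, and we do not know whether a proper learner can achieve the same guarantee. It would also be interesting to find an analogue of Lemma 1 for non-Gaussian inputs.

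## References

- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang (2025). Learning the closest product state. *STOC*.
- B. Barak, J. Kelner, D. Steurer (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.
- I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi (2020a). Approximation schemes for ReLU regression. *COLT*.
- I. Diakonikolas, D. Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
- I. Diakonikolas, D. Kane (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis (2020b). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.
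- I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.
- R. Ge, J. D. Lee, T. Ma (2018). Learning one-hidden-layer neural networks with landscape design. *ICLR*.
- S. Goel, A. Gollakota, A. Klivans (2020). Statistical-query lower bounds via functional gradients. *NeurIPS*.
- S. Goel, S. Karmalkar, A. Klivans (2019). Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. *NeurIPS*.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- J. Li, A. Liu (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- I. Oseledets (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.* 33(5).
- X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge (2020). Beyond lazy training for over-parameterized tensor decomposition. *NeurIPS*.
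- Z. Zheng (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
- F. Zhou (2026). Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.
- Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.
- Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

## A Lower Bound for Correlational Queries

**Proof of Theorem 1.** Let $g_m=\sum_{\ell\ge m}\sigma_\ell h_\ell$, so $\|g_m\|^2=\Theta(m^{-3/2})$. In this proof, let $m$ be the largest integer with $\|g_m\|^2\ge\delta$. Then $m=\Theta(\delta^{-2/3})$.

The function $g_m$ is a ReLU minus a polynomial, so it has finite fourth moment. For a unit vector $v$, consider the labels
$$y_v(x)=g_m(\langle v,x\rangle)/\|g_m\|_4 .$$
Let $\lambda=\|y_v\|\le1$ and $\epsilon=\delta\lambda^2/2$.

The neuron $\sigma(\langle v,\cdot\rangle)$ has squared norm $1/2$ and inner product $\lambda\|g_m\|>0$ with $y_v$. Its best positive multiple shows that $\mathrm{OPT}\le\lambda^2(1-2\delta)$. A hypothesis satisfying (1) therefore has $\|h-y_v\|^2\le\lambda^2-\epsilon$. This implies $h\neq0$ and
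$$\langle h/\|h\|,y_v\rangle^2\ge\epsilon. \tag{5}$$

Choose a set $\mathcal V$ of $\exp(\Omega(\sqrt d))$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Random vectors have this property. Distinct $v,w\in\mathcal V$ satisfy $|\langle y_v,y_w\rangle|\le d^{-m/4}$. Put $\kappa^2=2d^{-m/4}$, which is below $\epsilon$ for large $d$.

Suppose $\|q\|\le1$ and $n$ elements of $\mathcal V$ have $|\langle q,y_v\rangle|>\kappa$. Bounding the operator norm of their Gram matrix by its row sums gives $n\kappa^2\le1+n\kappa^2/2$. Hence $n\le d^{m/4}$.

Now take an algorithm making $Q$ queries of tolerance at least $\kappa$, and an oracle that answers zero whenever it may. Fix the random bits and consider the run in which every answer is zero. For all but $(Q+1)d^{m/4}$ elements $v\in\mathcal V$, this is the actual run on $y_v$ and its output violates (5). Success probability $2/3$ thus requires $(Q+1)d^{m/4}\ge2|\mathcal V|/3$. $\square$

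## B Detailed Proofs of Theorem 2

We need two further lemmas, proved in Section B.3. The first builds a small chain from a given collection of tensors.

**Lemma 3.** *Given $\gamma>0$ and $A=(A_0,\dots,A_L)$ as tensor trains, a polynomial-time procedure $\mathrm{Chain}(A,\gamma)$ computes a chain with $\dim V_j\le\|A\|^2/\gamma^2$ for $j\ge1$. For every unit $v$, every $\ell\le L$ and each $Q\in\{P_2,P_{\ge1}\}$,*
$$|\langle Qv^{\otimes\ell},A_\ell\rangle|\le\gamma\sqrt\ell .$$

The second shows that atoms can be evaluated and tested.

**Lemma 4.** *For every atom $c$ there is a polynomial $\tilde\psi_c(x,x')$, computed by an efficiently constructible arithmetic circuit, such that for independent $x,x'\sim N(0,I_d)$,*
$$\mathbb E_{x'}\tilde\psi_c(x,x')=\psi_c(x),\qquad \mathbb E\,\tilde\psi_c(x,x')^2\le2^J.$$
*From $n$ samples, $\langle c,Y\rangle$ can be estimated with mean squared error at most $2^{J+1}/\sqrt n$.*

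**Proof of Theorem 2.** Since $N_0=(d/\epsilon)^{O(\delta^{-2/3})}$, it suffices to bound all costs by $\mathrm{poly}(N_0)$. The quantities $1/\tau$, $1/\theta$ and $2^J$ are all $\mathrm{poly}(N_0)$.

**The dictionary stays small.** Each call to Chain in Step 2(a) has an input of norm at most $2$, so $\dim V_j\le4L^4$. The space $W$ comes from at most $m(L+1)^m$ summands in (4), each of rank at most $(4dL^4)^m$. Hence $|\mathcal B|\le N_0$. Each element of $\mathcal B$ is a tensor train of a single order and of rank at most $4L^4$.

By the Sherman–Morrison formula, appending an atom $c$ replaces $R$ by
$$R-\frac{Rc\,(Rc)^*}{1+\langle c,Rc\rangle}\preceq R .$$
If $\langle c,R\xi\rangle\ge\theta$ for some $\xi\in\mathcal B$, this lowers $\sum_{\xi\in\mathcal B}\langle\xi,R\xi\rangle$ by at least $\theta^2/2$. That sum lies in $[0,N_0]$. So each epoch appends at most $2N_0/\theta^2$ atoms, and the dictionary never has more than $N=2KN_0/\theta^2$ elements.

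Each atom has tensor-train rank at most $(J+1)/\theta^2$ (Section C.1). Thus $R\xi$ and $H^{(k)}$ always have rank $\mathrm{poly}(N_0)$. There are at most $(N+K)N_0$ calls to Find.

**The good event.** With $\mathrm{poly}(N_0)$ samples and time, the following hold together with probability at least $0.99$.

1. Every call to Find on an input with $\|A\|_\vee>\tau$ returns an atom.
2. In every epoch, $\|\beta-\Phi^*Y\|\le\eta$.
3. The output satisfies $\|h-\psi_H\|\le\eta$, where $H=H^{(k-1)}$ is the selected fit.

Item 1 follows from Lemma 2 and a union bound. Item 2 follows from Lemma 4, Markov's inequality and a union bound. It can also be ensured by the queries $\psi_c$ with tolerance $\eta/\sqrt N$, which gives the CSQ statement.

For item 3, write $H=\sum_c\alpha_cc$. Under item 2, $\|\alpha\|_2\le\|\beta\|_2\le\sqrt N+1$, so $\|\alpha\|_1\le2N$. Draw independent Gaussians $x'_1,\dots,x'_n$ and output
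$$h(x)=\frac1n\sum_{p=1}^n\sum_c\alpha_c\tilde\psi_c(x,x'_p).$$
By Lemma 4, $\mathbb E\|h-\psi_H\|^2\le4N^22^J/n$, and Markov's inequality applies. From now on we assume items 1–3.

**The selected epoch changes little.** Let $R_k,B_k$ be the operators at the end of epoch $k$, with $R_0=I$. The map $\Phi(I+\Phi^*\Phi)^{-1}$ has norm at most $1/2$. So $\|H^{(k)}-B_kY\|\le\eta$, and the algorithm does not abort. Since $0\preceq R_{k-1}-R_k\preceq I$,
$$\sum_{k=1}^K\|B_kY-B_{k-1}Y\|^2\le\sum_{k=1}^K\langle Y,(R_{k-1}-R_k)Y\rangle\le1 .$$
Some term on the left is at most $1/K=\eta^2$. Thus the selected epoch has $\|H^{(k)}-H^{(k-1)}\|\le3\eta$. Writing $R=R_k$, $B=B_k$ and $H=H^{(k-1)}$, we obtain
$$\|BY-H\|\le4\eta. \tag{6}$$
Below, the chain and the space $W$ are those of this epoch, and $P_W$ is the projection onto $W$.

**The dictionary reproduces the network on $W$.** Since $0\in\mathcal F$, it suffices to compete with networks satisfying $\|f-\bar y\|\le\|\bar y\|\le1$. Fix such an $f$, and put $F=\hat f$ and $\Delta=Y-F$. Then $\|F\|\le2$ and $\sum_ia_i=\sqrt{2\pi}\,\mathbb Ef\le2\sqrt{2\pi}$. Let $F_{\le L}$ and $F_{>L}$ be the parts of $F$ in orders at most $L$ and above $L$. By (2),
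$$\Lambda:=\sum_ia_i\sum_\ell|\sigma_\ell|=O(1),\qquad\|F_{>L}\|=O(L^{-3/4}).$$

Step 2(c) has ended, so item 1 gives $\|R\xi\|_\vee\le\tau$ for all $\xi\in\mathcal B$. For every unit $v$ and every $\ell$,
$$\|P_WRv^{\otimes\ell}\|^2=\sum_{\xi\in\mathcal B}\langle R\xi,v^{\otimes\ell}\rangle^2\le N_0\tau^2=\eta^2 .$$
By (2) and the triangle inequality,
$$\|P_WRF\|\le\Lambda\eta. \tag{7}$$

**The noise pays for two breaks.** Let $Z=P_2F_{\le L}$. It lies in $W$ because $m\ge3$. Lemma 3 and (2) give $|\langle Z,H\rangle|\le\Lambda\eta\sqrt L$. Take the inner product of $Z$ with the identity
$$F=RF+(BY-H)+H-B\Delta .$$
Using (6) and (7), we get
$$\|Z\|^2\le\big((\Lambda+4)\eta+\|B\Delta\|\big)\|Z\|+\Lambda\eta\sqrt L .$$
For nonnegative numbers, $a^2\le ba+c$ implies $a\le b+\sqrt c$. Since $\eta=L^{-2}$, it follows that
$$\|P_2F\|\le\|Z\|+\|F_{>L}\|\le\|B\Delta\|+O(L^{-3/4}). \tag{8}$$

**Two breaks pay for the rest.** By $R^2\preceq R$ and (7),
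$$\|RF\|^2\le\langle F,RF\rangle\le2\Lambda\eta+\|(I-P_W)F\|\,\|RF\| .$$
Also $\|(I-P_W)F\|\le\|P_{\ge m}F\|+\|F_{>L}\|$. Lemma 1 and the choice of $m$ give $\|P_{\ge m}F\|\le\sqrt\delta\,\|P_2F\|$. Together with (8), these bounds yield
$$\|RF\|\le\sqrt\delta\,\|B\Delta\|+O(L^{-3/4}).$$

Finally, $R^2+B^2\preceq I$. Item 3, inequality (6) and Cauchy–Schwarz give
$$\begin{aligned}
\|h-\bar y\|&\le\eta+\|H-Y\|\le5\eta+\|R\Delta\|+\|RF\|\\
&\le\|R\Delta\|+\sqrt\delta\,\|B\Delta\|+O(L^{-3/4})\\
&\le\sqrt{1+\delta}\,\|f-\bar y\|+O(L^{-3/4}).
\end{aligned}$$
We square, use $\|f-\bar y\|\le1$, and take $C_1$ large enough that the additive term is at most $\epsilon$. The good event does not depend on $f$, so we may take the infimum over $f$. $\square$

### B.1 Counting breaks

We first prove the scalar inequality behind Lemma 1.

**Lemma 5.** *Let $\varphi(z)=\sum_{j\ge1}d_jz^j$ have real coefficients with $\sum_j|d_j|\le1$. For all $\rho\in[-1,1]$ and $m\ge3$,*
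$$\int_{-1}^1|\varphi|^m\,\frac{(1-|z|)^{3/2}}{1-\rho z}\,dz\le O(m^{-3/2})\int_{-1}^1\varphi^2(1-|\varphi|)\,\frac{(1-|z|)^{3/2}}{1-\rho z}\,dz .$$

**Proof.** Replacing $(\varphi(z),\rho)$ by $(\varphi(-z),-\rho)$ exchanges the two halves of the interval, so it suffices to treat $[0,1)$. For $r\in(0,1]$, define
$$g(r)=1-|\varphi(1-r)|,\qquad\omega(r)=\frac{r^{3/2}}{1-\rho+\rho r},\qquad \mathcal I=\int_0^1(1-g)^2g\,\omega\,dr.$$
We must show $\int_0^1(1-g)^m\omega\,dr\le O(m^{-3/2})\,\mathcal I$.

We use two monotonicity properties. First, $\omega(r)/\sqrt r=r/(1-\rho+\rho r)$ is nondecreasing, because its derivative has the sign of $1-\rho$.

Second, $|\varphi(z)|\le|z|$ on the unit disk, so $g(r)\ge r$. For $z\in[0,1)$, the Schwarz–Pick lemma gives
$$|\varphi'(z)|\le\frac{1-\varphi(z)^2}{1-z^2}\le\frac{1-|\varphi(z)|}{1-z}.$$
Thus $g$ is locally Lipschitz with $|g'(r)|\le g(r)/r$ almost everywhere. It follows that $g(r)/r$ is nonincreasing.

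Wherever $g\ge1/4$, we have
$$(1-g)^m\le4(3/4)^{m-2}(1-g)^2g. \tag{9}$$
If $g>1/4$ everywhere, we are done. Otherwise, let $r_0$ be the largest point with $g(r_0)=1/4$. Then $r_0\le1/4$. Since $g(1)=1$, inequality (9) holds on $[r_0,1]$.

On $[r_0,2r_0]$, monotonicity gives $1/4\le g\le1/2$ and $\omega\ge\omega(r_0)$. Therefore $\mathcal I\ge r_0\omega(r_0)/16$.

On $(0,r_0]$, monotonicity gives $g(r)\ge r/(4r_0)$ and $\omega(r)\le\omega(r_0)\sqrt{r/r_0}$. Therefore
$$\int_0^{r_0}(1-g)^m\omega\,dr\le r_0\omega(r_0)\int_0^\infty e^{-mu/4}\sqrt u\,du\le8m^{-3/2}r_0\omega(r_0)\le128\,m^{-3/2}\,\mathcal I .$$
Adding the contribution of $[r_0,1]$ from (9) completes the proof. $\square$

**Proof of Lemma 1.** Let $T_\ell=\sum_ia_iv_i^{\otimes\ell}$ and $\mu_\ell=\int_{-1}^1z^\ell(1-|z|)^{3/2}dz$. For odd $\ell$, $\mu_\ell=0$. For even $\ell\ge2$,
$$\mu_\ell=\frac{2\,\Gamma(\ell+1)\Gamma(5/2)}{\Gamma(\ell+7/2)}=\Theta(\ell^{-5/2}).$$
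Both $P_2$ and $P_{\ge m}$ vanish in orders $0$ and $1$. So for $Q\in\{P_2,P_{\ge m}\}$, the quantity $\|Q\hat f\|^2=\sum_\ell\sigma_\ell^2\|QT_\ell\|^2$ is within absolute constant factors of
$$\sum_\ell\mu_\ell\|QT_\ell\|^2=\sum_{i,j}a_ia_j\,\mathcal K_Q(v_i,v_j),\qquad \mathcal K_Q(v,w):=\sum_\ell\mu_\ell\langle v^{\otimes\ell},Qw^{\otimes\ell}\rangle .$$
Since $a_ia_j\ge0$, it suffices to show $\mathcal K_{P_{\ge m}}(v,w)\le O(m^{-3/2})\,\mathcal K_{P_2}(v,w)$ for all unit $v,w$.

Let $\rho=\langle v,w\rangle$, $d_j=\langle v^{\otimes j},D_jw^{\otimes j}\rangle$ and $\varphi(z)=\sum_{j\ge1}d_jz^j$. By (3) and Cauchy–Schwarz, $\sum_j|d_j|\le1$. By (4), for $|z|<1$,
$$\sum_\ell z^\ell\langle v^{\otimes\ell},P_{\ge k}w^{\otimes\ell}\rangle=\frac{\varphi(z)^k}{1-\rho z}.$$
The coefficients on the left are bounded by one, and $\sum_\ell\int_{-1}^1|z|^\ell(1-|z|)^{3/2}dz$ is finite. So we may integrate term by term. Using $P_2=P_{\ge2}-P_{\ge3}$, we obtain
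$$\mathcal K_{P_{\ge m}}(v,w)=\int_{-1}^1\varphi^m\,\frac{(1-|z|)^{3/2}}{1-\rho z}\,dz,\qquad \mathcal K_{P_2}(v,w)=\int_{-1}^1\varphi^2(1-\varphi)\,\frac{(1-|z|)^{3/2}}{1-\rho z}\,dz .$$
The claim follows from Lemma 5, since $\varphi^m\le|\varphi|^m$ and $1-\varphi\ge1-|\varphi|$. $\square$

### B.2 Finding an atom

The first step isolates one factor of a product vector. Its success probability does not depend on the dimensions of the factors.

**Lemma 6.** *Let $A\in E_1\otimes\cdots\otimes E_s$, where the $E_i$ are Euclidean spaces and $\|A\|\le1$. Suppose unit vectors $z_i\in E_i$ satisfy $|\langle A,z_1\otimes\cdots\otimes z_s\rangle|\ge\tau$. Let $g_i\in E_i$ be independent standard Gaussians, and let $b_i\in E_i$ be the contraction of $A$ with all $g_k$, $k\ne i$. With probability at least $3^{-8s}/4$, some $i$ has $\langle b_i,z_i\rangle^2>\frac34\|b_i\|^2$.*

**Proof.** Decompose $A=\sum_{S\subseteq[s]}A_S$ orthogonally, where $A_S$ lies in $z_i^\perp$ in the slots $i\in S$ and along $z_i$ in the other slots. Then $\|A_\emptyset\|\ge\tau$.

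Let $b_i^\perp$ be the part of $b_i$ orthogonal to $z_i$, and set
$$\pi_i=\prod_{k\ne i}\langle g_k,z_k\rangle^2,\qquad X=\sum_i\pi_i\langle b_i,z_i\rangle^2,\qquad X'=\sum_i\pi_i\|b_i^\perp\|^2 .$$
We have $\mathbb E[\langle g_k,z_k\rangle^2g_kg_k^\top]=I+2z_kz_k^\top$. This matrix has eigenvalue $3$ along $z_k$ and eigenvalue $1$ on $z_k^\perp$. By independence,
$$\mathbb EX=\sum_S(s-|S|)\,3^{s-1-|S|}\|A_S\|^2,\qquad\mathbb EX'=\sum_S|S|\,3^{s-|S|}\|A_S\|^2 .$$

Consider the distribution on subsets with probabilities proportional to $3^{-|S|}\|A_S\|^2$. Under it, $3^{|S|}$ has mean at most $\tau^{-2}$. By Jensen's inequality, the mean $\bar\jmath$ of $|S|$ is at most $2\ln(1/\tau)\le s/20$. Hence $\mathbb EX'/\mathbb EX=3\bar\jmath/(s-\bar\jmath)<1/6$, and
$$\tfrac12\mathbb EX\le\mathbb E[X-3X']\le\mathbb E\big[X\,\mathbf 1\{X>3X'\}\big]\le\|X\|_2\Pr[X>3X']^{1/2}.$$
The polynomial $X$ is nonnegative and has degree at most $4s$, so $\|X\|_2\le3^{4s}\mathbb EX$ (Section C.2). Thus $\Pr[X>3X']\ge3^{-8s}/4$. On this event, some $i$ has $\langle b_i,z_i\rangle^2>3\|b_i^\perp\|^2$. $\square$

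The second step rounds a tensor that is close to a product. For unit vectors, write $\chi(a,b)=2\langle a,b\rangle^2-1$.

**Lemma 7.** *Let $b\in E\otimes E'$ be a unit tensor with top singular vectors $u,u'$. If unit vectors $z,z'$ satisfy $\chi(b,z\otimes z')>0$, then $\chi(u,z)>0$, $\chi(u',z')>0$, and*
$$\chi(u,z)\,\chi(u',z')\ge\chi(b,z\otimes z').$$

**Proof.** Let $\lambda_1\ge\lambda_2$ be the top two singular values of $b$, so $\lambda_1^2+\lambda_2^2\le1$. Let $\phi\in[0,\pi/2]$ be the angle between the lines of $u$ and $z$, and define $\phi'$ likewise. Put $p=\cos\phi\cos\phi'$ and $q=\sin\phi\sin\phi'$.

The remainder $b-\lambda_1u\otimes u'$ lies in $u^\perp\otimes u'^\perp$ and has operator norm $\lambda_2$. Therefore $|\langle b,z\otimes z'\rangle|\le\lambda_1p+\lambda_2q$. By Cauchy–Schwarz,
$$\chi(b,z\otimes z')\le2(p^2+q^2)-1=\cos2\phi\,\cos2\phi'=\chi(u,z)\,\chi(u',z').$$
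So the two factors are nonzero and have the same sign. If both were negative, then $p<q$ and
$$\lambda_1p+\lambda_2q\le\tfrac12(\lambda_1+\lambda_2)(p+q)\le1/\sqrt2 .$$
This contradicts $\chi(b,z\otimes z')>0$. $\square$

**Proof of Lemma 2.** The procedure first lists candidate vectors $u$, and then tries to build an atom from each. For the analysis, suppose a unit vector $v$ has $|\langle A,v^{\otimes\ell}\rangle|>\tau$.

**Listing candidates.** We want the list to contain a unit vector $u$ with
$$\ell\,(1-\langle u,v\rangle^2)\le s. \tag{10}$$
If $\ell\le s$, any unit vector works. Otherwise, split the slots into $s$ consecutive blocks, each of length at least $\ell/(2s)$. Apply Lemma 6 with one space $E_i$ per block, and with $z_i$ the corresponding tensor power of $v$.

The contractions can be sampled efficiently, although $E_i$ has exponential dimension. Multiplying the cores inside block $i$ gives a matrix of size at most $r\times r$, whose entries are tensor trains in $E_i$. Their inner products with $g_i$ form a centered Gaussian vector. Its covariance is the Gram matrix of the entries, which we can compute. Sampling these vectors independently across blocks gives every $b_i$ as a tensor train of rank at most $r$.

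For each nonzero $b_i$, of order $q$ say, normalize it and take its top singular pair across the cut between the first slot and the rest. Keep the first vector and repeat on the second. This produces unit vectors $u_1,\dots,u_q\in\mathbb R^d$, all of which go on the list.

If $b_i$ satisfies the conclusion of Lemma 6, then $\chi(b_i/\|b_i\|,v^{\otimes q})>1/2$. Repeated use of Lemma 7 shows that every $\chi(u_p,v)$ is positive, and that
$$\frac12<\prod_{p=1}^q\chi(u_p,v)\le\exp\Big(-2\sum_{p=1}^q\big(1-\langle u_p,v\rangle^2\big)\Big).$$
So some $p$ has $1-\langle u_p,v\rangle^2\le1/(2q)\le s/\ell$, which is (10). We repeat the experiment $\lceil4\cdot3^{8s}\ln(1/\zeta)\rceil$ times, so that it succeeds with probability at least $1-\zeta$. Note that $3^{8s}=\mathrm{poly}(1/\tau)$.

**Building the atom.** For each candidate $u$ and each $t\le\min(J,\ell)$, compute $M_t=\iota_{u,t}^*A$. This is a tensor train of polynomial rank (Section C.1), with $\|M_t\|\le1$. Run $\mathrm{Chain}(M_t,\theta)$ over the space $u^\perp$, and let $M_t'=\Pi_tM_t$. Then $M'_t$ has rank at most $\theta^{-2}$.

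If $\|M'_t\|\ge\theta$, return $c=\iota_{u,t}M_t'/\|M_t'\|$. This is an atom, and
$$\langle c,A\rangle=\langle M_t',M_t\rangle/\|M'_t\|=\|M'_t\|\ge\theta .$$
If no pair $(u,t)$ passes this test, return nothing.

It remains to show that a candidate satisfying (10) passes. Let $p_t$ be the probability mass function of the binomial distribution with parameters $\ell$ and $1-\langle u,v\rangle^2$. For a suitable unit vector $w\perp u$,
$$v^{\otimes\ell}=\sum_{t=0}^\ell\pm\sqrt{p_t}\;\iota_{u,t}(w^{\otimes t}),$$
and the summands are orthogonal. By (10), $\sum_tp_t2^t\le e^s$. Hence
$$\sum_{t>J}p_t\le(e/8)^s\le e^{-s}\le\tau^2/4 .$$
The terms with $t>J$ therefore contribute at most $\tau/2$ to $|\langle A,v^{\otimes\ell}\rangle|$. Since $\sum_{t\le J}\sqrt{p_t}\le\sqrt{J+1}$, some $t\le J$ has
$$|\langle M_t,w^{\otimes t}\rangle|\ge\frac{\tau}{2\sqrt{J+1}}.$$
Finally, $M_t-M'_t=P_{\ge1}M_t$, so Lemma 3 gives
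$$\|M'_t\|\ge|\langle M'_t,w^{\otimes t}\rangle|\ge\frac{\tau}{2\sqrt{J+1}}-\theta\sqrt J\ge\frac{\tau}{4\sqrt{J+1}}\ge\theta.\qquad\square$$

### B.3 Building chains and testing atoms

**Proof of Lemma 3.** Suppose $V_{j-1}$ has been constructed. For $\ell\ge j$, let $U_\ell$ be the unfolding of $A_\ell$ with the first $j$ slots as rows, multiplied on the left by $\Pi_{j-1}\otimes\mathrm{Id}_1$. The operator $\sum_{\ell\ge j}U_\ell U_\ell^\top$ on $V_{j-1}\otimes\mathbb R^d$ is positive semidefinite and has trace at most $\|A\|^2$. Its matrix can be computed by tensor-train contractions.

Let $V_j$ be the span of its eigenvectors with eigenvalue above $\gamma^2$. Then $\dim V_j\le\|A\|^2/\gamma^2$, and $D_jU_\ell$ has operator norm at most $\gamma$. For $j>L$, set $V_j=\{0\}$.

By (4), $Q=\sum_{j=1}^\ell D_j\otimes Q'$, where $Q'$ is $P_1$ if $Q=P_2$ and the identity if $Q=P_{\ge1}$. Using (3) and Cauchy–Schwarz,
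$$|\langle Qv^{\otimes\ell},A_\ell\rangle|\le\sum_{j=1}^\ell\gamma\,\|D_jv^{\otimes j}\|\,\|Q'v^{\otimes(\ell-j)}\|\le\gamma\sqrt\ell.\qquad\square$$

**Proof of Lemma 4.** Let $c=\iota_{u,t}M$ have order $\ell$, and put $z=x+\mathrm ix'$. With the inner product extended bilinearly,
$$\langle c,z^{\otimes\ell}\rangle=\binom\ell t^{1/2}\langle u,z\rangle^{\ell-t}\langle M,z^{\otimes t}\rangle .$$
The last two factors depend on orthogonal coordinates. Also $\mathbb E_{x'}\langle u,z\rangle^n=\sqrt{n!}\,h_n(\langle u,x\rangle)$. Therefore
$$\tilde\psi_c(x,x')=h_{\ell-t}(\langle u,x\rangle)\cdot\mathrm{Re}\,\langle M,z^{\otimes t}\rangle/\sqrt{t!}$$
has conditional mean $\psi_c(x)$. It is computed by the Hermite recurrence and a product of $t$ matrices.

Since $\mathbb E z_az_b=0$ and $\mathbb Ez_a\bar z_b=2\cdot\mathbf 1\{a=b\}$, Wick's formula gives
$$\mathbb E|\langle M,z^{\otimes t}\rangle|^2=2^t\sum_{\pi}\langle M,\pi M\rangle\le2^t\,t!,$$
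where $\pi$ runs over the permutations of the slots. The two factors of $\tilde\psi_c$ are independent, so $\mathbb E\tilde\psi_c^2\le2^t\le2^J$.

To estimate $\langle c,Y\rangle=\mathbb E[y\psi_c(x)]$, clip each label to $[-n^{1/4},n^{1/4}]$, and call the result $y'$. Average $y'\tilde\psi_c(x,x')$ over $n$ samples, with a fresh $x'$ for each. The squared bias is at most
$$\mathbb E(y-y')^2\,\|\psi_c\|^2\le\mathbb Ey^4/\sqrt n\le1/\sqrt n,$$
and the variance is at most $2^J/\sqrt n$. $\square$

## C Tools

### C.1 Tensor trains

Linear combinations, tensor products, inner products, contractions of initial slots, and SVDs across a cut can be computed in time polynomial in the dimension, order and rank (Oseledets, 2011). Ranks add under linear combinations, and the rank of a tensor product is at most the larger of the two ranks.

We store a chain by writing an orthonormal basis of $V_j$ in the product basis of $V_{j-1}\otimes\mathbb R^d$. These coefficient arrays are tensor-train cores. So every element of $V_j$ or $V_{j-1}\otimes\mathbb R^d$ has rank at most $\max_i\dim V_i$.

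If $M$ has rank $r$, then $\iota_{u,t}M$ has rank at most $(t+1)r$: the bond index also records how many slots of $M$ have been used. If $A$ has order $\ell$ and rank $r$, then $\iota_{u,t}^*A$ has rank at most $(\ell+1)r$: the bond index also records the position of the last slot assigned to $u^\perp$. Both representations can be constructed in polynomial time.

### C.2 Gaussian polynomials

A polynomial $X$ of degree at most $k$ in Gaussian variables satisfies $\|X\|_4\le3^{k/2}\|X\|_2$ (Janson, 1997, Chapter 5). Hölder's inequality gives $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$. Combining the two yields $\|X\|_2\le3^k\|X\|_1$.

### C.3 The Schwarz–Pick lemma

If $\varphi$ is a holomorphic map of the open unit disk into itself, then for every $|z|<1$,
$$|\varphi'(z)|\le\frac{1-|\varphi(z)|^2}{1-|z|^2}.$$
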